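# Decoupled Exploration at Every Horizon: The Exact Price of Maximizing Information in Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-reinforcement learning (meta-RL) agent has little time to explore a new problem before it must solve it. The DREAM algorithm of Liu et al. (2021) trains exploration separately from exploitation, by maximizing information about a code of the problem. Its consistency guarantee, however, concerns only ergodic problems and sufficiently long exploration. We give guarantees for every exploration length, without ergodicity, and prove that they are sharp. If the code is calibrated to the exploitation losses with distortion $c$, the regret is at most $2c$ times the Bayes-optimal regret. For every metric loss, twice the least distortion is exactly the best factor that any encoder can guarantee, even one chosen with knowledge of the dynamics. For general losses, we characterize the best factor by duality. It always exceeds 1, and it is finite exactly when sharing an optimal policy partitions the problems. Finally, exchanging the encoder and decoder in the exploration objective removes this barrier. The resulting decoupled objectives are exactly Bayes-optimal for every finite family of problems and every horizon.

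## 1 Introduction

An agent that adapts quickly must make good use of a short exploration phase. A delivery robot in an unfamiliar building, for example, may have time to read one directory or inspect a few doors, but not to map the building. It will remain uncertain, so it should resolve the uncertainty that would cost it the most.

Training exploration and exploitation end-to-end targets this behavior, but each policy then depends on the other for its learning signal. Liu et al. (2021) break this dependence with DREAM. The method compresses the problem ID into a code $z$ that suffices for optimal exploitation, and trains exploration to maximize mutual information with $z$. Their main theoretical result (their Proposition 1) states that the optimizers attain the returns of a fully informed agent, if all problems are ergodic and the exploration length $T$ exceeds some finite threshold.

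That result does not cover our robot, whose budget may be below the threshold and whose actions may be irreversible. In stochastic problems, a finite threshold need not even exist (Proposition 3). The appropriate benchmark is instead $R_T^*$, the least regret that any agent can achieve with the same $T$ exploration steps.

We determine how closely decoupled objectives can track this benchmark.

- **A guarantee at every horizon.** With a code of distortion $c$, the Gaussian form of DREAM has regret at most $2cR_T^*$. The bound needs no ergodicity and tolerates inexact optimization (Proposition 1). For partitioned families with gap $\Delta$, the factor is $2/\Delta$.
- **Matching lower bounds over all encoders.** We characterize the best factor attainable by maximizing information (Proposition 4). It equals twice the least distortion for every metric loss, and its worst case at gap $\Delta$ is exactly $2/\Delta$ (Proposition 5). For some overlapping families, every encoder forfeits almost all of the returns (Proposition 6).
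- **Exact consistency in general.** A modified decoupled objective attains $R_T^*$ for every finite family and every $T$ (Proposition 2).

For DREAM without modification, we also prove a sharp bound of order $R_T^*\log(1/R_T^*)$ on partitioned families (Proposition 3).

## 2 Related Work

End-to-end meta-RL methods (Duan et al., 2016; Zintgraf et al., 2020) optimize returns directly. First-Explore (Norman & Clune, 2024) uses two policies, but rewards exploration through exploitation rollouts. DREAM removes this feedback and is our starting point. Its code is related to the rate-distortion learning targets of Arumugam & Van Roy (2021). For known finite families, Mutti & Tamar (2024) bound the test-time regret of identification algorithms under separation and reachability assumptions. Our comparisons with $R_T^*$ use neither assumption.

The closest theory compares experiments through concave uncertainty functions (DeGroot, 1962). Nguyen et al. (2009) and Duchi et al. (2018) show that a calibrated surrogate loss always selects an optimal experiment precisely when its uncertainty function is affinely related to that of the true loss. We address the quantitative question that remains when this condition fails: the best approximation factor over all mutual information objectives. Dominance under all such objectives is a form of the "less noisy" order (Körner & Marton, 1977). It is known that more information need not give better decisions (see Rauh et al., 2017). One inequality we use restates the less noisy comparison of binary erasure and binary symmetric channels (Nair, 2010).

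Our upper bounds use the classical relations between entropy and error (Hellman & Raviv, 1970; Feder & Merhav, 1994) and the factor-two argument of Cover & Hart (1967). Pairwise objectives also appear in active learning, for disjoint decision classes (Golovin et al., 2010), with higher-order versions for overlapping ones (Javdani et al., 2014). For passive i.i.d. observations, Kanaya & Han (1995) show that posterior entropy and error have the same exponent, and Park & Lee (2026) compute the optimal regret exponent for general losses. In contrast, we treat adaptive exploration at finite horizons.

Our exchanged objective combines two existing ideas. The log-density ratio of a KL-regularized optimizer recovers the reward (Rafailov et al., 2023). A design policy and a decision rule can also be trained jointly on a known loss (Rossa et al., 2026).

## 3 Preliminaries

**Meta-reinforcement learning.** A *family* is a set of $M$ problems $\mu$, with a prior $p$ of full support. The problems are MDPs with common finite state and action sets $\mathcal S,\mathcal A$ and a common start state. Problem $\mu$ has a kernel $P_\mu(s',r\mid s,a)$ with finitely many reward values. It is *ergodic* if every stationary policy induces an irreducible chain, and *communicating* if the uniformly random policy does.

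An exploration policy $\pi^{\rm exp}$ acts for $T$ steps and produces a trajectory $\tau$. The posterior $b_\tau$ over problems depends on $\tau$ but not on $\pi^{\rm exp}$. The agent then selects an exploitation policy $\pi$ for a fixed number of episodes of fixed finite length. All policies may be randomized and history-dependent, so each is a mixture of finitely many deterministic ones.

We normalize the expected exploitation returns $V^\pi(\mu)$ to $[0,1]$ and write $V^*(\mu)=\max_\pi V^\pi(\mu)$. The *loss* of a policy, and the *risk* of a belief $b$, are
$$\ell(\pi,\mu)=V^*(\mu)-V^\pi(\mu),\qquad R(b)=\min_\pi\sum_\mu b(\mu)\,\ell(\pi,\mu).$$
The regret of an agent, and the Bayes-optimal regret, are
$$\mathrm{Reg}=\mathbb E\,\ell(\pi,\mu),\qquad R_T^*=\min_{\pi^{\rm exp}}\mathbb E\,R(b_\tau).\tag{1}$$
An agent maximizes expected returns exactly when $\mathrm{Reg}=R_T^*$. We exclude the trivial case $R\equiv0$, in which one policy solves all problems. Logarithms are natural unless marked otherwise.

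**DREAM.** DREAM chooses an encoder $F(z\mid\mu)$ and policies $\pi_z$ to solve
$$\text{minimize } I(z;\mu)\quad\text{subject to}\quad \ell(\pi_z,\mu)=0\ \text{almost surely}.\tag{2}$$
It then maximizes $\mathbb E\log q(z\mid\tau)$ over $\pi^{\rm exp}$ and a decoder $q$. At test time, it runs $\pi_z$ with $z\sim q(\cdot\mid\tau)$. As in Liu et al. (2021), function classes are unrestricted. The optimal decoder is then the posterior of $z$, and exploration maximizes $I(\tau;z)$.

Let $U_F(b)$ be the value of $I(z;\mu)$ when $\mu\sim b$. Since $z$ and $\tau$ are independent given $\mu$,
$$I(\tau;z)=U_F(p)-\mathbb E\,U_F(b_\tau).\tag{3}$$
Hence exploration minimizes $\mathbb E\,U_F(b_\tau)$.

DREAM's implementation uses a Gaussian encoder and decoder with fixed variance and means $f(\mu)$ and $g(\tau)$. The exploration objective then amounts to minimizing
$$L(\pi^{\rm exp},g)=\mathbb E\,\|f(\mu)-g(\tau)\|^2.\tag{4}$$

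## 4 Decoupling with a Fixed Exploration Budget

We first explain why recovering DREAM's code can waste a limited budget (Section 4.1). We then give two remedies. One changes the code (Section 4.2), and the other also changes the exploration objective (Section 4.3).

### 4.1 The Problem with Recovering the Code

Information and returns weigh mistakes differently. Suppose the robot must pick one of two equally likely doors. One sign is wrong 1% of the time. Another is always right, but is blank 8% of the time. The second sign leaves slightly less entropy, yet causes four times as many errors.

A further difficulty arises when a problem has several solutions. The encoder commits to a distribution over solutions before exploration begins. Exploration is then rewarded for identifying that distribution, even if finding some solution is much easier.

To separate these effects, call a family **partitioned** if its problems split into classes such that a set of problems shares an optimal policy exactly when it lies within one class. Otherwise, call it **overlapping**. Families with unique optimal policies are partitioned. The **gap** of a partitioned family is the largest $\Delta$ such that each deterministic policy has loss at least $\Delta$ on every problem outside some single class. By finiteness, $\Delta\in(0,1]$.

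### 4.2 Calibrating the Encoder

Define the *conflict* between two problems as
$$d(\mu,\nu)=\min_\pi\,[\ell(\pi,\mu)+\ell(\pi,\nu)].$$
Fix an optimal policy $\pi_\nu$ for each problem $\nu$. A Euclidean embedding $f$ is **calibrated with distortion $c$** if
$$\ell(\pi_\nu,\mu)\ \le\ \|f(\mu)-f(\nu)\|^2\ \le\ c\,d(\mu,\nu)\qquad\text{for all }\mu,\nu.\tag{5}$$
Let $c^*$ be the least such $c$, or $\infty$ if there is none. Finding $f$ is a semidefinite program whose data involve only exploitation, so the method remains decoupled.

*Calibrated DREAM* minimizes (4) with this embedding. At test time, it runs the policy $\pi_\nu$ for which $f(\nu)$ is nearest to $g(\tau)$. Two cases are of particular interest.

1. **Partitioned families.** Use one optimal policy per class, and let $f$ be the one-hot vector of the class divided by $\sqrt2$. Since $d\ge\Delta$ across classes, (5) holds with $c=1/\Delta$.
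2. **Metric losses.** We call the loss *metric* if $\ell(\pi_\nu,\mu)=d(\mu,\nu)$ for all $\mu,\nu$. Then $d$ is a pseudometric. This holds, for example, when the agent commits to a location and loses its distance to a hidden goal. Here $c^*$ is the least distortion of $d$ into squared Euclidean distances. It equals 1 for $\ell_1$ distances, Euclidean distances and the 0–1 loss.

### 4.3 Exchanging the Encoder and Decoder

For overlapping families, the decoder must be free to choose any good policy, including one that hedges between problems. Fix $\rho,\lambda>0$. Let $j=\mathcal N(0,\rho^2I)$ on $\mathbb R^M$, and let $e_\mu$ be the one-hot problem ID. *Exchanged DREAM* has three stages.

1. **Exploitation.** Choose $z\mapsto\pi_z$ to maximize $\mathbb E\,V^{\pi_z}(\mu)$, where $z\sim\mathcal N(e_\mu,\rho^2I)$.
2. **Encoder.** Freeze these policies. Choose $F$ to maximize DREAM's variational bottleneck objective,
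$$\mathbb E_\mu\big[\mathbb E_{z\sim F(\cdot\mid\mu)}V^{\pi_z}(\mu)-\lambda\,\mathrm{KL}(F(\cdot\mid\mu)\,\|\,j)\big].$$
3. **Exploration.** Freeze $F$. Choose $\pi^{\rm exp}$ and a decoder density $q$ to maximize
$$\mathbb E_{\mu,\tau}\,\mathbb E_{z\sim q(\cdot\mid\tau)}\log\frac{F(z\mid\mu)}{j(z)}.\tag{6}$$

At test time, the agent runs $\pi_z$ with $z\sim q(\cdot\mid\tau)$. Up to a constant, DREAM's exploration objective is (6) with $F$ and $q$ interchanged. The first two stages use no exploration episodes, and the third uses no exploitation episodes.

## 5 Analysis

### 5.1 Consistency at Every Horizon

Our first result compares calibrated DREAM with the best agent that has the same budget. All proofs are in Appendix A.

**Proposition 1.** *Let $f$ be calibrated with distortion $c$. For every $T$, if $(\pi^{\rm exp},g)$ minimizes (4) to within $\epsilon$, then calibrated DREAM satisfies*
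$$\sqrt{\mathrm{Reg}}\ \le\ \sqrt{2c\,R_T^*}+\sqrt{6\epsilon}.$$
*In particular, exact optimizers have $\mathrm{Reg}\le2cR_T^*$.*

*Moreover, for each $c'>c$ there is an encoder with finitely many codes such that, for every $T$, maximizing $I(\tau;z)$ and then running $\pi_\nu$ with $\nu\sim b_\tau$ gives $\mathrm{Reg}\le2c'R_T^*$.*

The factor depends only on the exploitation losses. It does not depend on the prior, the horizon, or how hard the problems are to distinguish. Changing the objective removes the factor altogether.

**Proposition 2.** *For every family, every $T$ and all $\rho,\lambda>0$, the optimizers of exchanged DREAM satisfy $\mathrm{Reg}=R_T^*$. If the first two stages are solved exactly and (6) is maximized to within $\epsilon$, then $\mathrm{Reg}\le R_T^*+\lambda\epsilon$.*

Thus decoupling attains full-information returns at every horizon at which any agent can.

We also sharpen the guarantee for the original objective. Let $h_2$ be the binary entropy in bits, and let $\Phi_K(x)=h_2(x)+x\log_2(K-1)$.

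**Proposition 3.** *Consider optimizers of the original DREAM objective.*

*(a) If the family is partitioned, with $K$ classes and gap $\Delta$, then for every $T$,*
$$\mathrm{Reg}\le\tfrac12\,\Phi_K\big(\min\{R_T^*/\Delta,\ 1-1/K\}\big).$$
*For $\Delta=1$, this bound is the best possible at every value of $R_T^*$ for which it is below $1/2$.*

*(b) If all problems are communicating, then $\mathrm{Reg}\le C\theta^T$ for some $C$ and $\theta<1$ depending only on the family. If the transitions and rewards are also deterministic, then $\mathrm{Reg}=0$ for $T\ge(M-1)|\mathcal S|$.*

*(c) There is an ergodic family with $R_T^*>0$ for every $T$.*

By (a), DREAM has the optimal regret exponent on every partitioned family: if $0<R_T^*\to0$, then $\log\mathrm{Reg}/\log R_T^*\to1$. By (c), the finite-$T$ equality stated by Liu et al. (2021) can fail in stochastic problems. Part (b) proves that equality in the deterministic case, and replaces it with exponential convergence otherwise.

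### 5.2 The Exact Price of Maximizing Information

Could a better encoder improve on Proposition 1? Let $\mathcal U$ be the closure, in the topology of pointwise convergence, of the functions $tU_F$, where $t\ge0$ and $F$ has finitely many codes. We call its members *information objectives*. Each trains exploration by minimizing $\mathbb E\,U(b_\tau)$. The class contains $U_F$ for every encoder, as well as the Gaussian objective (4) (Lemma 1).

We consider two ways to exploit. Optimal exploitation incurs $R(b)$ at belief $b$. Posterior sampling, which is what DREAM's optimal decoder performs, incurs
$$\bar R(b)=\sum_{\mu,\nu}b(\mu)b(\nu)\,\ell(\pi_\nu,\mu)\ \ge\ R(b).$$
For $W\in\{R,\bar R\}$, define the **price**
$$\kappa(W)=\inf\{\kappa:\ W\le U\le\kappa R\ \text{ for some }U\in\mathcal U\}.\tag{7}$$
This is exactly the best factor that information maximization can guarantee for the given losses.

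**Proposition 4.** *Fix a family and $W\in\{R,\bar R\}$.*

*(a) If $\kappa(W)<\infty$, some $U\in\mathcal U$ has the following property. In every family with the same $R$ and $W$, and for every $T$, each minimizer of $\mathbb E\,U(b_\tau)$ satisfies $\mathbb E\,W(b_\tau)\le\kappa(W)R_T^*$.*

*(b) Let $1\le\kappa<\kappa(W)$ and $T\ge1$. There is an ergodic family with the same $p$, $R$ and $W$ in which, for every nonzero $U\in\mathcal U$, each minimizer of $\mathbb E\,U(b_\tau)$ satisfies $\mathbb E\,W(b_\tau)>\kappa R_T^*$.*

In (b), one family defeats all encoders simultaneously, so tuning the encoder to the dynamics or the horizon does not help. The excluded objective $U=0$ ranks all exploration policies equally. We now evaluate the price.

**Proposition 5.**

*(a) For every metric loss, $\kappa(R)=\kappa(\bar R)=2c^*$.*

*(b) For every family, $c^*/2\le\kappa(\bar R)\le2c^*$.*

*(c) For each $\Delta\in(0,1]$, the supremum of $\kappa(R)$ over partitioned families with gap $\Delta$ is $2/\Delta$.*

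*(d) For every family, $\kappa(R)>1$. Moreover, $\kappa(R)<\infty$ if and only if the family is partitioned.*

By (a), calibrated DREAM has the optimal factor for each metric loss, even against competitors that are given optimal exploitation. The price is 2 for the 0–1 loss and for goal reaching under $\ell_1$ or Euclidean distance. Over all $M$-point metrics, known embedding bounds (Bourgain, 1985; Linial et al., 1995) then give a worst-case price of $\Theta(\log M)$. By (b), the factor $2c^*$ is within a factor of 4 of the best possible for every loss, among agents that exploit by posterior sampling. By (d), no choice of encoder alone can deliver the guarantee of Proposition 2.

### 5.3 Illustrating the Effect of Overlap

An infinite price could be harmless if it arose only when regrets are tiny. A simple example shows that the loss can be nearly total.

The robot faces $m$ locked doors with independent combinations, and opening any one door earns reward 1. A helper will disclose the combination of a random door, so one question suffices. However, the answer conveys at most a $1/m$ fraction of the information in any code of the problem. An information maximizer therefore prefers a gamble that occasionally reveals all the combinations.

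**Proposition 6.** *For every $\epsilon\in(0,1)$ and integer $T_0\ge1$, there is an ergodic family in which one exploration step suffices for expected returns 1, and the following holds. For every $T\le T_0$ and every nonzero $U\in\mathcal U$, each minimizer of $\mathbb E\,U(b_\tau)$ has expected returns at most $\epsilon$, whatever the decoder and exploitation policy.*

Exchanged DREAM obtains returns 1 on this family, by Proposition 2.

## 6 Conclusion

Decoupled exploration can be analyzed at the budget the agent actually has. Maximizing information carries a price determined by the exploitation losses. For metric losses, this price is twice an embedding distortion, and the Gaussian form of DREAM attains it with a calibrated code. Exchanging the encoder and decoder restores exact Bayes-optimality for all finite families. Like the original consistency result, these are statements about training objectives. They do not bound the samples or computation needed to optimize those objectives, and we have not evaluated the variants empirically.

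## References

Arumugam, D. and Van Roy, B. Deciding what to learn: A rate-distortion approach. *ICML*, 2021.

Bourgain, J. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

Cover, T. and Hart, P. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.

DeGroot, M. H. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.*, 1962.

Duan, Y., Schulman, J., Chen, X., Bartlett, P. L., Sutskever, I., and Abbeel, P. RL²: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779, 2016.

Duchi, J., Khosravi, K., and Ruan, F. Multiclass classification, information, divergence and surrogate risk. *Ann. Statist.*, 2018.

Feder, M. and Merhav, N. Relations between entropy and error probability. *IEEE Trans. Inf. Theory*, 1994.

Fuglede, B. and Topsøe, F. Jensen–Shannon divergence and Hilbert space embedding. *ISIT*, 2004.

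Golovin, D., Krause, A., and Ray, D. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.

Hellman, M. and Raviv, J. Probability of error, equivocation, and the Chernoff bound. *IEEE Trans. Inf. Theory*, 1970.

Javdani, S., Chen, Y., Karbasi, A., Krause, A., Bagnell, J. A., and Srinivasa, S. Near optimal Bayesian active learning for decision making. *AISTATS*, 2014.

Kamenica, E. and Gentzkow, M. Bayesian persuasion. *Amer. Econ. Rev.*, 2011.

Kanaya, F. and Han, T. S. The asymptotics of posterior entropy and error probability for Bayesian estimation. *IEEE Trans. Inf. Theory*, 1995.

Körner, J. and Marton, K. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

Linial, N., London, E., and Rabinovich, Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

Liu, E. Z., Raghunathan, A., Liang, P., and Finn, C. Decoupling exploration and exploitation for meta-reinforcement learning without sacrifices. *ICML*, 2021. arXiv:2008.02790.

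Lubotzky, A., Phillips, R., and Sarnak, P. Ramanujan graphs. *Combinatorica*, 1988.

Mutti, M. and Tamar, A. Test-time regret minimization in meta reinforcement learning. *ICML*, 2024.

Nair, C. Capacity regions of two new classes of two-receiver broadcast channels. *IEEE Trans. Inf. Theory*, 2010.

Nguyen, X., Wainwright, M. J., and Jordan, M. I. On surrogate loss functions and f-divergences. *Ann. Statist.*, 2009.

Norman, B. and Clune, J. First-Explore, then exploit: Meta-learning to solve hard exploration-exploitation trade-offs. *NeurIPS*, 2024.

Park, H.-Y. and Lee, S.-H. Optimal regret exponents for Bayesian statistical decision problems. arXiv:2606.08895, 2026.

Rafailov, R., Sharma, A., Mitchell, E., Ermon, S., Manning, C. D., and Finn, C. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

Rauh, J., Banerjee, P. K., Olbrich, E., Jost, J., Bertschinger, N., and Wolpert, D. Coarse-graining and the Blackwell order. arXiv:1701.07602, 2017.

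Rossa, T., Phillips, A., and Rainforth, T. Action-BED: Task-driven Bayesian experimental design with singly intractable objectives. arXiv:2606.23662, 2026.

Zintgraf, L., Shiarlis, K., Igl, M., Schulze, S., Gal, Y., Hofmann, K., and Whiteson, S. VariBAD: A very good method for Bayes-adaptive deep RL via meta-learning. *ICLR*, 2020.

## A Analysis

### A.1 Information Objectives

Write $F_\mu=F(\cdot\mid\mu)$, and let $\delta_\mu$ be the point mass at $\mu$. For an encoder with finitely many codes,
$$U_F(b)=H\Big(\sum_\mu b(\mu)F_\mu\Big)-\sum_\mu b(\mu)H(F_\mu).$$
Hence every $U\in\mathcal U$ is concave, nonnegative and zero at point masses. Since $p$ has full support, every nonzero $U\in\mathcal U$ has $U(p)>0$.

Selecting one of two encoders at random, and including the selection in the code, averages their objectives. So $\mathcal U$ is a closed convex cone. Mutual information is the increasing limit of its values over finite partitions of the code space, ordered by refinement. So $U_F\in\mathcal U$ for every encoder $F$.

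For an embedding $f$, let
$$Q_f(b)=\sum_{\mu,\nu}b(\mu)b(\nu)\|f(\mu)-f(\nu)\|^2=2\,\mathbb E_b\|f-\mathbb E_bf\|^2.$$
The minimum of (4) over $g$ is $\frac12\mathbb E\,Q_f(b_\tau)$. We will use the function
$$\varphi(x)=\tfrac12[(1+x)\log(1+x)+(1-x)\log(1-x)],$$
which satisfies $\varphi''(x)=1/(1-x^2)$ and $\varphi(x)\ge x^2/2$.

**Lemma 1.** *For every $f$ and $\gamma\in(0,1)$, there are $t>0$ and an encoder $F$ with finitely many codes such that $Q_f\le tU_F\le Q_f/(1-\gamma^2)$. In particular, $Q_f\in\mathcal U$.*

*Proof.* Let $f$ have $n$ coordinates, and choose $a>0$ with $|af_i(\mu)|\le\gamma$ for all $i,\mu$. The code consists of a uniform index $i$ and a random sign with mean $af_i(\mu)$. Then
$$U_F(b)=\frac1n\sum_i\big[\mathbb E_b\,\varphi(af_i)-\varphi(a\,\mathbb E_bf_i)\big].$$
On $[-\gamma,\gamma]$ we have $1\le\varphi''\le1/(1-\gamma^2)$. Taylor's theorem at each mean gives the claim with $t=4n/a^2$. ∎

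**Lemma 2.** *Let $U\in\mathcal U$ and $G(\mu,\nu)=2U(\frac12\delta_\mu+\frac12\delta_\nu)$.*

*(i) There is a Euclidean embedding $f$ with $G(\mu,\nu)=\|f(\mu)-f(\nu)\|^2$.*

*(ii) If $u_A$ is uniform on a set $A$ of problems, then $U(u_A)\le\frac2{|A|}\sum_{\mu,\nu\in A}G(\mu,\nu)$.*

*(iii) For beliefs $b_0,b_1$, let $J(x)=U((1-x)b_0+xb_1)-(1-x)U(b_0)-xU(b_1)$. Then, for $x\in[0,1]$,*
$$J(x)+J(1-x)\ \ge\ 8x(1-x)\,J(1/2).$$

*Proof.* Each property is preserved by nonnegative scaling and pointwise limits. For (i), this is because squared Euclidean distance matrices form a closed cone. We may therefore take $U=U_F$ with finitely many codes.

(i) Here $G/2$ is the Jensen–Shannon divergence between $F_\mu$ and $F_\nu$. Its square root embeds isometrically in Hilbert space (Fuglede & Topsøe, 2004).

(ii) Let $\bar F$ be the average of $F_\mu$ over $A$, and omit terms with zero denominator. We use $\mathrm{KL}\le\chi^2$, then convexity of the square together with $|A|\bar F\ge F_\mu+F_\nu$ for $\mu\ne\nu$:
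$$|A|\,U(u_A)\le\sum_{\mu\in A}\sum_z\frac{(F_\mu-\bar F)^2}{\bar F}\le\sum_{\mu,\nu\in A}\sum_z\frac{(F_\mu-F_\nu)^2}{F_\mu+F_\nu}.$$
The last inner sum is at most $2G(\mu,\nu)$, because
$$G(\mu,\nu)=\sum_z(F_\mu+F_\nu)\,\varphi\Big(\frac{F_\mu-F_\nu}{F_\mu+F_\nu}\Big).$$

(iii) This is the erasure versus symmetric channel comparison (Nair, 2010), and we include a proof. Let $P_0,P_1$ be the laws of $z$ under $b_0,b_1$. Then
$$-J''(x)=\sum_z\frac{(P_0-P_1)^2}{(1-x)P_0+xP_1}$$
is convex on $(0,1)$. Put $\bar J(x)=J(x)+J(1-x)$. The function $w=-\bar J''$ is convex and symmetric about $1/2$, so it is nondecreasing on $[1/2,1)$. Since $\bar J'(1/2)=0$, the ratio
$$\frac{\bar J(1/2)-\bar J(1/2+t)}{t^2}=\int_0^1(1-s)\,w(1/2+st)\,ds$$
is nondecreasing in $t\in(0,1/2)$. Its limit at $t=1/2$ is $4\bar J(1/2)$. Thus $\bar J(1/2+t)\ge(1-4t^2)\bar J(1/2)$, which is the claim. ∎

### A.2 Sensor Families

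Our lower bounds use the following construction. Number the problems $1,\dots,M$. Take finitely many loss vectors $\ell_i\in[0,1]^M$ with $\min_i\ell_i(\mu)=0$ for each $\mu$, and a parameter $\eta\in(0,1)$. There is one state, and there are two kinds of actions.

- **Decision $i$** pays 0 with probability $1-\eta$. Otherwise it pays $(1-\ell_i(\mu)\pm2\mu)/\eta$, with a fair random sign. Its mean reward is $1-\ell_i(\mu)$. A nonzero payment identifies $\mu$, and a zero payment reveals nothing.
- **A sensor** draws a signal $y$ from a prescribed finitely supported distribution that depends on $\mu$. Signals are numbered by positive integers, and the sensor pays $\pm y$ with a fair sign. Its mean reward is 0, and it reveals exactly the signal.

Exploitation lasts one step. Decision $i$ has loss $\ell_i$, and sensors have loss 1 on every problem. Hence $R(b)=\min_i\sum_\mu b(\mu)\ell_i(\mu)$, whichever sensors are present. The family is ergodic.

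An example with $T=1$ extends to any prescribed $T$. Arrange $T$ states in a deterministic cycle, and let every action pay 0 away from the start state. The family remains ergodic, and only the first exploration step is informative.

### A.3 Consistency

**Proof of Proposition 1.** For every policy $\pi$, we have $d(\mu,\nu)\le\ell(\pi,\mu)+\ell(\pi,\nu)$. Averaging (5) over independent $\mu,\nu\sim b$ therefore gives
$$R\le\bar R\le Q_f\le2cR.\tag{8}$$

Given $\tau$, define
$$\bar f=\mathbb E[f(\mu)\mid\tau],\qquad \sigma^2=\mathbb E\big[\|f(\mu)-\bar f\|^2\mid\tau\big],\qquad \xi=\|g(\tau)-\bar f\|.$$
Then $L=\mathbb E\sigma^2+\mathbb E\xi^2$. The minimum of $L$ is $L^*=\min_{\pi^{\rm exp}}\mathbb E\sigma^2$, and (8) gives $L^*\le cR_T^*$. For the given pair $(\pi^{\rm exp},g)$, write $\mathbb E\sigma^2=L^*+\epsilon_1$ and $\mathbb E\xi^2=\epsilon_2$. Then $\epsilon_1,\epsilon_2\ge0$ and $\epsilon_1+\epsilon_2\le\epsilon$.

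Some point $f(\nu')$ lies within $\sigma$ of $\bar f$. The selected point $f(\nu)$ is at least as close to $g(\tau)$ as $f(\nu')$ is, so $\|f(\nu)-\bar f\|\le\sigma+2\xi$. By (5),
$$\mathbb E[\ell(\pi_\nu,\mu)\mid\tau]\le\sigma^2+(\sigma+2\xi)^2\le(\sqrt2\,\sigma+2\xi)^2.$$
The Minkowski and Cauchy–Schwarz inequalities now give
$$\sqrt{\mathrm{Reg}}\le\sqrt{2L^*}+\sqrt{2\epsilon_1}+2\sqrt{\epsilon_2}\le\sqrt{2cR_T^*}+\sqrt{6\epsilon}.$$

For the last claim, Lemma 1 and (8) provide $F$ and $t$ with $\bar R\le tU_F\le2c'R$. By (3), a maximizer of $I(\tau;z)$ minimizes $\mathbb E\,tU_F(b_\tau)$. This minimum is at most $2c'R_T^*$, and it bounds the regret $\mathbb E\,\bar R(b_\tau)$. ∎

**Proof of Proposition 2.** We first show that stage 1 supplies an optimal policy for every belief. In that stage, the posterior given $z$ is
$$b_z(\mu)\propto p(\mu)\exp(z_\mu/\rho^2).$$
The map $z\mapsto b_z$ is continuous, and its image is the interior of the simplex. The law of $z$ has a positive density. So at an optimum, $\pi_z$ attains $R(b_z)$ for Lebesgue-almost every $z$.

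Fix any belief $b$, possibly on the boundary of the simplex. There are finitely many deterministic policies. Those that are suboptimal at $b$ therefore remain suboptimal on some relatively open neighborhood of $b$. Every policy that is optimal somewhere in this neighborhood is thus optimal at $b$. The preimage $O_b$ of the neighborhood under $z\mapsto b_z$ is nonempty and open, and $\pi_z$ attains $R(b)$ for almost every $z\in O_b$.

A decoder density supported on $O_{b_\tau}$ consequently has regret $\mathbb E\,R(b_\tau)$. Hence the minimum regret over $(\pi^{\rm exp},q)$ equals $R_T^*$.

Next, let
$$Z(\mu)=\mathbb E_{z\sim j}\,e^{V^{\pi_z}(\mu)/\lambda},\qquad F^*_\mu(z)=j(z)\,e^{V^{\pi_z}(\mu)/\lambda}/Z(\mu).$$
The stage 2 objective equals $\lambda\,\mathbb E[\log Z(\mu)-\mathrm{KL}(F_\mu\|F^*_\mu)]$. So its optimizer equals $F^*$ almost everywhere. Substituting into (6) gives
$$\frac{\mathbb E\,V^*(\mu)-\mathrm{Reg}}{\lambda}-\mathbb E\log Z(\mu).$$
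Only $\mathrm{Reg}$ depends on $(\pi^{\rm exp},q)$, and both claims follow. ∎

**Proof of Proposition 3.** *(a) Upper bound.* Let $Y$ be the class of $\mu$. A policy can be optimal within only one class, so every code feasible for (2) determines $Y$. Hence
$$I(z;\mu)=H(Y)+I(z;\mu\mid Y).$$
The code $z=Y$ is feasible, so at the optimum $F_\mu$ depends only on the class. It follows that $U_F(b)$ is the entropy of the class probabilities $w=(w_1,\dots,w_K)$ under $b$. The decoder in effect samples a class from $w$, and then a code whose policy is optimal throughout that class. Thus $\mathrm{Reg}\le\mathbb E[1-\sum_iw_i^2]$.

We claim that $2(1-\sum_iw_i^2)\le H_2(w)$, where $H_2$ is entropy in bits. The right side minus the left is $\sum_iw_i\psi(w_i)$, where $\psi(x)=\log_2(1/x)-2(1-x)$. The function $\psi$ decreases on $(0,1/2]$ and vanishes at $1/2$. This proves the claim when all $w_i\le1/2$. If some $w_i=x>1/2$, the sum is at least
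$$x\psi(x)+(1-x)\psi(1-x)=h_2(x)-4x(1-x).$$
This is nonnegative by Lemma 2(iii), applied to the identity encoder on two problems.

DREAM minimizes $\mathbb E\,H_2(w)$, so we may bound this quantity by its value under a Bayes-optimal exploration policy. The definition of the gap gives $R(b)\ge\Delta(1-\max_iw_i)$. Under that policy, the most probable class is therefore wrong with probability at most $\min\{R_T^*/\Delta,1-1/K\}$. Fano's inequality, and the monotonicity of $\Phi_K$ on $[0,1-1/K]$, give the bound.

*(a) Sharpness.* Let $0<x<1-1/K$ satisfy $\Phi_K(x)<1$. Then $x<1/2$ and $\Phi_K(x)>2x$, so we can pick $\gamma\in(2x,\Phi_K(x))$. Take a sensor family with $K$ equally likely problems, the 0–1 loss, $T=1$, and two sensors.

- The first reports $\mu$ with probability $1-x$, and a uniformly random other problem otherwise. It leaves entropy $\Phi_K(x)$ bits and risk $x$.
- The second reports $\mu$ with probability $1-\gamma$. Otherwise it reports an unordered pair consisting of $\mu$ and a uniformly random other problem. It leaves expected entropy $\gamma$ bits and expected risk $\gamma/2$.

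For small $\eta$, a decision leaves expected entropy $(1-\eta)\log_2K>\gamma$ and expected risk $(1-\eta)(1-1/K)>x$. So $R_1^*=x$, while DREAM uses the second sensor and has regret $\gamma/2$. Now let $\gamma\uparrow\Phi_K(x)$.

*(b)* Let $A_\mu$ be the set of codes whose policies are optimal for $\mu$, so that $F_\mu(A_\mu)=1$. By data processing,
$$\mathrm{KL}(F_\mu\|q(\cdot\mid\tau))\ge-\log q(A_\mu\mid\tau)\ge1-q(A_\mu\mid\tau).$$
Losses are at most 1 and $q$ is the posterior of $z$, so averaging gives $\mathrm{Reg}\le\mathbb E\,U_F(b_\tau)$.

Problems with identical kernels have identical $F_\mu$. Otherwise, replacing their code distributions with the prior-weighted average would preserve feasibility in (2) and strictly reduce $I(z;\mu)$. We may therefore merge such problems and assume that all kernels are distinct. Since $U_F(b)\le H(b)$, the regret is at most $\mathbb E\,H(b_\tau)$ evaluated under any exploration policy we choose.

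The inequality $\log(1+x)\le\sqrt x$ and subadditivity of the square root give $H(b)\le\sum_{\mu\ne\nu}\sqrt{b(\mu)b(\nu)}$. Under uniformly random actions from the start state $s_0$,
$$\mathbb E\sqrt{b_\tau(\mu)b_\tau(\nu)}=\sqrt{p(\mu)p(\nu)}\;(B^T\mathbf 1)(s_0),$$
where $B^T$ is the $T$-th power of the substochastic matrix
$$B(s,s')=\frac1{|\mathcal A|}\sum_{a,r}\sqrt{P_\mu(s',r\mid s,a)\,P_\nu(s',r\mid s,a)}.$$
At states where the two kernels differ, the row sum is below 1. At all other states, the row is that of the irreducible chain of $\mu$ under random actions. Hence every state leads, through positive entries of $B$, to a row with sum below 1. It follows that all row sums of $B^{|\mathcal S|}$ are below 1. Summing over pairs gives the exponential bound.

In the deterministic case, take two problems $\mu\neq\nu$ that are consistent with the history. Follow a shortest path in $\mu$ to a state-action pair at which they differ, and take that action. Within $|\mathcal S|$ steps, an observation contradicts $\mu$ or $\nu$. After at most $M-1$ such rounds, $H(b_\tau)=0$.

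*(c)* Let the problems, states and actions each be $\{0,1\}$. The next state is 1 with probability $2/3$ if $a=\mu$, and with probability $1/3$ otherwise. The reward equals the next state, and exploitation lasts one step. Every posterior has full support, and $R(b)=\frac13\min\{b(0),b(1)\}$. So $R_T^*>0$ for all $T$. ∎

### A.4 The Price of Maximizing Information

**Proof of Proposition 4.** Give the space of real functions on beliefs the product topology. The set
$$\mathcal B_\kappa=\{X:\ W\le X\le\kappa R\}$$
is convex, and it is compact by Tychonoff's theorem.

*(a)* For $\kappa>\kappa(W)$, the sets $\mathcal U\cap\mathcal B_\kappa$ are nonempty, compact and nested. Any $U$ in their intersection satisfies $W\le U\le\kappa(W)R$. Let $\tau$ come from a minimizer of $\mathbb E\,U(b_\tau)$, and let $\tau^*$ come from a Bayes-optimal exploration policy. Then
$$\mathbb E\,W(b_\tau)\le\mathbb E\,U(b_\tau)\le\mathbb E\,U(b_{\tau^*})\le\kappa(W)R_T^*.$$

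*(b)* For a finitely supported nonnegative measure $\alpha$ on beliefs, write $\alpha[X]=\sum_b\alpha(b)X(b)$. We first find two such measures with
$$\beta[U]\le\alpha[U]\ \text{ for all }U\in\mathcal U,\qquad \beta[W]>\kappa\,\alpha[R].\tag{9}$$

If $\mathcal B_\kappa$ is empty, then $W(b)>\kappa R(b)$ for some $b$. Take both measures to be the unit mass at $b$.

Otherwise, the compact convex set $\mathcal B_\kappa$ is disjoint from the closed convex cone $\mathcal U$, because $\kappa<\kappa(W)$. By the Hahn–Banach theorem, some continuous linear functional is nonpositive on $\mathcal U$ and positive on $\mathcal B_\kappa$. In the product topology, such a functional is a finite linear combination of evaluations. Write it as $\beta-\alpha$, where $\alpha$ and $\beta$ have disjoint supports. Its minimum over $\mathcal B_\kappa$ is $\beta[W]-\kappa\alpha[R]$, which proves (9).

Now add to $\alpha$ a positive mass at $p$, small enough to preserve the second inequality in (9). The first inequality becomes strict for every nonzero $U\in\mathcal U$. Scale both measures by a common positive constant so that, coordinatewise,
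$$\sum_b\alpha(b)\,b\le p/4,\qquad\sum_b\beta(b)\,b\le p/4.$$

Build a sensor family with $\eta=1/2$ and $T=1$. It has one decision for each deterministic policy of the original family, with the same loss vector. Identifying policies with mixtures of decisions, we see that $R$ and $W$ are unchanged.

There are two sensors, obtained by the standard splitting of a prior into posteriors (see Kamenica & Gentzkow, 2011). Sensor $\alpha$ reports the label $b$ with probability $\alpha(b)b(\mu)/p(\mu)$, and reveals $\mu$ with the remaining probability. Label $b$ then occurs with probability $\alpha(b)$ and induces the posterior $b$. Sensor $\beta$ is defined in the same way.

The functions $U$, $R$ and $W$ vanish at point masses. So the values of $\mathbb E\,U(b_\tau)$ for sensor $\alpha$, sensor $\beta$ and any decision are, respectively,
$$\alpha[U],\qquad\beta[U],\qquad U(p)/2.$$
The prior is a convex combination of the beliefs $b$, with weights $4\beta(b)$, and of point masses. Concavity therefore gives $\beta[U]\le U(p)/4$. Hence sensor $\beta$ is the unique minimizer for every nonzero $U\in\mathcal U$. It incurs
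$$\mathbb E\,W(b_\tau)=\beta[W]>\kappa\,\alpha[R]\ge\kappa R_1^*.$$
The cycle in Appendix A.2 extends this to any $T$. ∎

**Proof of Proposition 5.** Suppose that $U\in\mathcal U$ satisfies $R\le U\le\kappa R$, and let $G$ be as in Lemma 2. Evaluating at midpoints gives
$$d\le G\le\kappa d.\tag{10}$$
We also have $R((1-x)\delta_\mu+x\delta_\nu)\le x\,\ell(\pi_\mu,\nu)$, and likewise with $\mu$ and $\nu$ interchanged. Lemma 2(iii), with $b_0=\delta_\mu$ and $b_1=\delta_\nu$, then yields
$$4x(1-x)\,G(\mu,\nu)\le\kappa x\,[\ell(\pi_\mu,\nu)+\ell(\pi_\nu,\mu)].$$
Dividing by $4x$ and letting $x\to0$, we obtain
$$G(\mu,\nu)\le\frac\kappa4\,[\ell(\pi_\mu,\nu)+\ell(\pi_\nu,\mu)].\tag{11}$$
In the other direction, (8) and Lemma 1 show that $\kappa(R)\le\kappa(\bar R)\le2c^*$ for every family.

*(a)* For a metric loss, (10) and (11) give $d\le G\le(\kappa/2)d$. By Lemma 2(i), $G$ comes from an embedding, which is therefore calibrated with distortion $\kappa/2$. Hence $\kappa(R)\ge2c^*$.

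*(b)* If in addition $\bar R\le U$, evaluating at midpoints gives $\ell(\pi_\mu,\nu)+\ell(\pi_\nu,\mu)\le2G(\mu,\nu)$. Together with (10), this shows that an embedding with squared distances $2G$ is calibrated with distortion $2\kappa$. Hence $\kappa(\bar R)\ge c^*/2$.

*(c)* The one-hot embedding of Section 4.2 gives $\kappa(R)\le2/\Delta$.

For the lower bound, we use the following result of Lubotzky et al. (1988). For arbitrarily large $k$, there are arbitrarily large $k$-regular graphs whose normalized adjacency matrix has second largest eigenvalue at most $2/\sqrt k$. By the variational characterization of this eigenvalue, every squared Euclidean $G$ on the vertices satisfies
$$\mathbb E_{\text{edge }\{\mu,\nu\}}\,G(\mu,\nu)\ \ge\ (1-2/\sqrt k)\;\mathbb E_{\mu,\nu\text{ independent uniform}}\,G(\mu,\nu).\tag{12}$$

Let the $M$ vertices be the problems of a sensor family. Decision $\pi_\nu$ has loss 0 at $\nu$, loss $\Delta$ at the neighbors of $\nu$, and loss 1 elsewhere. This family is partitioned into singletons and has gap $\Delta$.

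On edges, (11) gives $G\le\kappa\Delta/2$. If two vertices are at graph distance at least 3, every decision has loss 1 on at least one of them, so $G\ge d\ge1$. At most $k^2+1$ vertices lie within distance 2 of a given vertex. By (12),
$$\kappa\ \ge\ \frac2\Delta\Big(1-\frac2{\sqrt k}\Big)\Big(1-\frac{k^2+1}M\Big).$$
Let $M\to\infty$, and then $k\to\infty$.

*(d)* The function $R$ is a minimum of finitely many linear functions. It vanishes at point masses and is not identically zero, so it is not affine. Its restriction to some segment therefore has an interior kink. Take a short subsegment centered at this kink and containing no other. On it, the function $J$ of Lemma 2(iii), formed from $R$, is
$$J(x)=2\min\{x,1-x\}\,J(1/2),\qquad J(1/2)>0.$$
This violates Lemma 2(iii) at $x=1/4$, so $R\notin\mathcal U$. The proof of Proposition 4(a) shows that a finite infimum in (7) is attained. Hence $\kappa(R)>1$.

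Partitioned families have finite price by (c). Conversely, suppose the price is finite, and take $U$ as above. By (10) and Lemma 2(i), the relation $d(\mu,\nu)=0$ is an equivalence relation. Problems that share an optimal policy are pairwise equivalent. For an equivalence class $A$, (10) and Lemma 2(ii) give $R(u_A)\le U(u_A)=0$. So one policy is optimal throughout $A$, and the family is partitioned. ∎

### A.5 Overlapping Example

**Proof of Proposition 6.** Choose an integer $n\ge2/\epsilon$, set $\eta=\epsilon/(2T_0)$, and let $m$ be a multiple of $T_0$ with $T_0/m<\eta$. Problems are uniformly distributed vectors $\mu\in\{1,\dots,n\}^m$, numbered arbitrarily for the construction in Appendix A.2.

We use a one-state sensor family. Decision $(i,y)$ has mean reward $\mathbf 1\{\mu_i=y\}$. The only sensor reports $(i,\mu_i)$ for a fresh uniform index $i$. One use of the sensor suffices for returns 1.

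Call a deterministic exploration policy *blind* if it never uses the sensor before a decision has revealed $\mu$. A blind policy has
$$\mathbb E\,U(b_\tau)=(1-\eta)^T\,U(p).\tag{13}$$
Unless $\mu$ is revealed, its posterior stays uniform. Its returns are therefore at most $T\eta+1/n\le\epsilon$ under any exploitation rule.

We show that every other deterministic policy satisfies
$$\mathbb E\,U(b_\tau)\ge(1-\eta)^{T-1}(1-T_0/m)\,U(p).\tag{14}$$
For nonzero $U$, this strictly exceeds (13). The objective is linear in mixtures of deterministic policies. So every minimizer is a mixture of blind policies, which proves the proposition.

It suffices to prove (14) for $U=U_F$ with finitely many codes. Draw in advance the reward signs, the coins that determine whether successive decisions reveal $\mu$, and $T$ sensor indices. Extend the set of these indices, uniformly at random, to a set $A$ of size $T_0$. By symmetry, $A$ is uniform among sets of that size. Let $\omega$ denote all of this randomness. It is independent of $(\mu,z)$.

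Let $E$ be the event that none of the first $T-1$ coins reveals $\mu$. It has probability $(1-\eta)^{T-1}$ and is independent of $A$. On $E$, a policy that is not blind uses the sensor at least once. It therefore makes at most $T-1$ decisions, all of which pay zero. Its trajectory is then a function of $\omega$ and the coordinates $\mu_A$.

Any observation $O$ that is independent of $z$ given $\mu$ satisfies $I(z;\mu\mid O)=I(z;\mu)-I(z;O)$. Enlarging such an observation can only reduce this quantity. Thus
$$\mathbb E\,U_F(b_\tau)=I(z;\mu\mid\tau)\ge I(z;\mu\mid\tau,\omega,\mu_A)\ge(1-\eta)^{T-1}\big[I(z;\mu)-\mathbb E_A\,I(z;\mu_A)\big].$$

Finally, split the coordinates uniformly at random into $m/T_0$ blocks $A_1,A_2,\dots$ of size $T_0$. For each such split, the vectors $\mu_{A_l}$ are independent, so the chain rule gives $\sum_lI(z;\mu_{A_l})\le I(z;\mu)$. Averaging over splits yields $\mathbb E_A\,I(z;\mu_A)\le(T_0/m)\,I(z;\mu)$. This proves (14). ∎
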